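# Greed Is Good Beyond Incoherence: Sharper Tests for Exact Recovery

Claude

*Autonomous unpublished manuscript*

***Abstract—*** Tropp proved that Orthogonal Matching Pursuit (OMP) and Basis Pursuit (BP) recover every $m$-term signal when the coherence of the dictionary satisfies $(2m-1)\mu<1$, or when its cumulative coherence satisfies $\mu_1(m-1)+\mu_1(m)<1$. This article weakens both hypotheses without changing either algorithm. If the inner products between distinct atoms are real and lie within $\rho$ of a number $c\in[0,1)$, then Tropp's Exact Recovery Condition holds up to a sparsity of order $(1-c)/\rho$, even when the coherence is close to one. If they are purely imaginary, it holds for $m\le\xi/\mu$, where $\xi=0.739\ldots$ is the fixed point of the cosine. For an arbitrary dictionary, it holds when $\mu_1(m)<m/(2m-1)$.

In each of these three settings, the article finds the exact worst-case threshold for the Exact Recovery Condition at every $m\ge2$. For complex inner products within $\rho$ of a fixed $c\in(0,1)$, the worst-case threshold has the smaller order $\rho^{-2/3}$ as $\rho\to0$.

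***Index Terms—*** Basis Pursuit, coherence, equiangular tight frames, majorization, Orthogonal Matching Pursuit, sparse approximation.

## I. Introduction

Some dictionaries look worse than they are. If we add a large common component to every atom of an incoherent dictionary, all the atoms become nearly parallel, and the usual recovery guarantees disappear. Yet the differences between the atoms keep their geometry. In an equiangular frame, meanwhile, all inner products have the same modulus, so only their phases can distinguish a good frame from a bad one. The coherence parameter sees neither effect.

The standard guarantees are due to Tropp [1]. Given a linearly independent set of atoms, let $\Phi$ be the matrix that has them as columns, and put $\Phi^+=(\Phi^*\Phi)^{-1}\Phi^*$. His Exact Recovery Condition reads
$$\max_\psi\|\Phi^+\psi\|_1<1, \tag{ERC}$$
where $\psi$ runs over the remaining atoms. We say that a dictionary satisfies $\mathrm{ERC}_m$ if every set of at most $m$ atoms is linearly independent and obeys (ERC). In that case, OMP and BP both recover every signal with at most $m$ terms.

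For general dictionaries, Theorem B of [1] offers two tests for $\mathrm{ERC}_m$. They involve the coherence $\mu$ and the cumulative coherence $\mu_1$:
$$m<\tfrac12(\mu^{-1}+1), \tag{1}$$
$$\mu_1(m-1)+\mu_1(m)<1. \tag{2}$$
We take up the following question.

> How much more sparsity can be certified, for the same algorithms, from equally simple information about the inner products?

Throughout, $m\ge2$ and the dictionary has more than $m$ atoms. Our first result measures the inner products from a center of our choosing.

**Theorem A:** *Let $0\le c<1$ and $\rho>0$. Suppose that $|\langle\varphi,\varphi'\rangle-c|\le\rho$ for all distinct atoms $\varphi,\varphi'$. If the inner products are real, then $\mathrm{ERC}_m$ holds whenever*
$$m<m_*(c,\rho):=\frac{1-c+\rho}{4\rho}\left(1+\frac{2}{1+\sqrt{1+c/\rho}}\right). \tag{3}$$
*For each $m\ge m_*+1$, some real dictionary in this class violates $\mathrm{ERC}_m$.*

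*If the inner products are complex, then $\mathrm{ERC}_m$ holds whenever*
$$(2m-1)\,\rho\,\sqrt{1+\frac{mc}{2(1-c)}}<1-c. \tag{4}$$
*For every even $m$ and every $c$, this statement becomes false if the right-hand side of (4) is multiplied by $3/\sqrt2$.*

Theorem A collects Corollary 3.3 and Theorems 3.4, 4.1 and 4.2. The exact integer threshold for the real case is given by Theorem 3.2.

At $c=0$ and $\rho=\mu$, both (3) and (4) reduce to (1). For $c>0$ the gain can be unbounded: a real dictionary with coherence $0.99$ can pass test (3) with $m$ as large as we please. The choice $c=\rho=\mu/2$ shows that every dictionary with nonnegative inner products satisfies $\mathrm{ERC}_m$ for $m<(\sqrt2-\frac12)/\mu$.

The second result exploits phases.

**Theorem B:** *Suppose that the inner products between distinct atoms are purely imaginary, with modulus at most $\mu=\tan\theta$, where $0<\theta\le\pi/4$. Then $\mathrm{ERC}_m$ holds whenever*
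$$m\sin\theta<\cos m\theta. \tag{5}$$
*If (5) fails, some dictionary in this class violates $\mathrm{ERC}_m$. In particular, $m\le\xi/\mu$ suffices, where $\xi=\cos\xi=0.739\ldots$, and no larger constant works for the whole class.*

This theorem combines Theorems 3.6 and 4.3. It applies to the Paley equiangular tight frames of $2d$ vectors in $\mathbb C^d$, where $2d-1\equiv3\pmod4$ is a prime power. For these frames it raises the guarantee of [1] from about $0.707\sqrt d$ terms to about $1.045\sqrt d$ terms.

The last result requires no structure.

**Theorem C:** *Every dictionary with*
$$\mu_1(m)<\frac{m}{2m-1} \tag{6}$$
*satisfies $\mathrm{ERC}_m$. If a dictionary fails (6), then some dictionary of the same size, whose cumulative coherence function is nowhere larger, violates $\mathrm{ERC}_m$.*

Theorem C restates Theorems 3.7 and 4.4. Condition (6) is strictly weaker than (2). The numerical gain is modest, but no test for $\mathrm{ERC}_m$ based only on upper bounds for $\mu_1$ can go further.

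The converse statements concern (ERC), and hence OMP. We do not claim that the thresholds are optimal for BP, or for an individual dictionary such as a Paley frame.

## II. Background

### A. Important Definitions

We work in $\mathbb C^d$ with the inner product $\langle s,x\rangle=x^*s$. A *dictionary* is a spanning family of $N$ unit vectors, called *atoms*. A *representation* of a signal expresses it as a linear combination of atoms with nonzero coefficients. We write $\mathbf 1$ for the all-ones vector and $\mathrm i$ for the imaginary unit.

The vector $x=\Phi^+\psi$ solves the normal equations
$$Gx=g,\qquad G=\Phi^*\Phi,\quad g=\Phi^*\psi. \tag{7}$$
Thus (ERC) depends only on the Gram matrix of the dictionary. It is unaffected when atoms are multiplied by scalars of modulus one, and we are free to do so before applying our theorems.

### B. Algorithms

At each step, OMP selects an atom whose inner product with the current residual has the largest modulus. The new residual is the component of the signal orthogonal to all atoms selected so far. BP returns a representation whose coefficients have the least $\ell_1$ norm. We need one fact about these methods.

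**Theorem 2.1 (Tropp [1, Theorems 3.1 and 3.3, Section III-E]):** *Assume $\mathrm{ERC}_m$. If a signal has a representation with $k\le m$ atoms, then it has no other representation with at most $m$ atoms. OMP finds this representation in $k$ steps, and it is the unique solution of BP.*

Conversely, suppose that $x=\Phi^+\psi$ has $\|x\|_1\ge1$. Choose $\sigma$ with unimodular entries so that $x^*\sigma=\|x\|_1$. The signal $\Phi G^{-1}\sigma$ has inner products of modulus one with the columns of $\Phi$, and inner product $\|x\|_1$ with $\psi$. Hence OMP may select the wrong atom $\psi$ at once; compare [1, Theorem 3.10]. As in [1], a tie counts as a failure.

### C. Dictionary Analysis

*1) Coherence and Cumulative Coherence:* Following [1], set
$$\mu_1(k)=\max_{|\Lambda|=k}\ \max_{\psi\notin\Lambda}\ \sum_{\varphi\in\Lambda}|\langle\psi,\varphi\rangle|,$$
where $\Lambda$ is a set of atoms. The coherence is $\mu=\mu_1(1)$. Keeping the $k$ largest terms of a sum that attains $\mu_1(m)$ gives
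$$\mu_1(k)\ge\frac km\,\mu_1(m)\qquad(k\le m). \tag{8}$$
The case $k=m-1$ shows that (2) implies (6).

The implication cannot be reversed. Consider a chain of atoms in which neighbors have inner product $1/4$ and all other pairs are orthogonal. Then $\mu_1(k)=1/2$ for $k\ge2$. This dictionary fails (2) for $m\ge3$, but it always passes (6).

*2) An Example with a Common Component:* Take real unit vectors $\chi_j$ with coherence $\mu_0>0$, and form the atoms
$$\varphi_j=(\sqrt c,\ \sqrt{1-c}\,\chi_j),$$
viewed as a dictionary for their span. Their inner products lie within $\rho=(1-c)\mu_0$ of $c$. As soon as $c-\rho\ge1/3$, tests (1) and (2) fail already at $m=2$. Test (3) admits every $m\le\frac14(\mu_0^{-1}+1)$, whatever the value of $c$. So a common component of any size costs at most a factor of two in the guarantee (1).

*3) An Equiangular Example:* Let $2d-1\equiv3\pmod4$ be a prime power. Paley's construction [2] provides a real skew-symmetric matrix $C$ of order $2d$, with off-diagonal entries $\pm1$, such that $CC^T=(2d-1)I$. The matrix $I+\mathrm iC/\sqrt{2d-1}$ has eigenvalues $0$ and $2$, each with multiplicity $d$. It is therefore the Gram matrix of a dictionary for $\mathbb C^d$.

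Here $\mu_1(k)=k/\sqrt{2d-1}$, so (1) and (2) both stop at $\frac12(1+\sqrt{2d-1})$. Theorem B reaches $\xi\sqrt{2d-1}$.

### D. Related Work

*1) General Dictionaries:* For BP, condition (1) is due to Donoho and Elad [3] and to Gribonval and Nielsen [4]. It cannot be improved in terms of $\mu$ alone [5]. Herzet, Drémeau and Soussen [6] relax it for signals whose coefficients decay, whereas we assume nothing about the coefficients. Stanković et al. [7] replace $\mu$ by averages of the largest inner products.

*2) Split Dictionaries:* Elad and Bruckstein [8] found the threshold $(\sqrt2-\frac12)/\mu$ for BP over two orthonormal bases, and Tropp extended it to OMP. Unions of more bases are treated in [4], [1], and we do not revisit them.

The closest antecedent of Theorem A is the work of Kuppinger, Durisi and Bölcskei [9, Theorem 3 and Corollary 4]. They assume that the dictionary splits into two parts, each of smaller coherence. For $c\le\rho$, our formulas (3) and (10) agree algebraically with theirs, with overall coherence $\rho+c$ and internal coherence $\rho-c$. Our hypothesis involves no splitting, because the signs of the coefficients supply one. It also permits $c>\rho$, which is the range where the gain is unbounded.

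*3) Correlated Atoms:* Zhao and Yu [10] verified the closely related irrepresentable condition for exactly equicorrelated designs, which is the case $\rho=0$. A common component can also be removed by preconditioning [11], or one can alter the selection rule of OMP [12]. Both approaches change the greedy algorithm. For BP, there are guarantees beyond (1) that come from linear programming certificates [13] and from the structure of binary matrices with constant column weight [14]. These do not assert (ERC).

*4) Imaginary Inner Products:* Pick's inequality bounds the norm of a real skew-symmetric $m\times m$ matrix with entries in $[-1,1]$ by $\cot(\pi/2m)<2m/\pi$; see [15]. Arian and Yılmaz [16] used this spectral bound to improve the restricted isometry estimates for Paley frames. Inserted in (7), it gives $\|\Phi^+\psi\|_1\le m\mu/(1-2m\mu/\pi)$, and hence the constant $\pi/(\pi+2)\approx0.611$.

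To reach the sharp constant, we compare all powers of the matrix at once. The argument starts from Landau's inequality for tournament scores [17]. It resembles the classical rearrangement comparisons with Euler splines.

## III. Recovering Sparse Signals

This section proves the sufficient conditions. Its three parts are independent.

### A. Centered Coherence Estimates

Assume that $|\langle\varphi,\varphi'\rangle-c|\le\rho$ for distinct atoms, where $0\le c<1$ and $\rho>0$. Abbreviate
$$b=1-c,\qquad \eta=1-c+\rho .$$
We first reduce a failure of (ERC) to a borderline case.

**Lemma 3.1:** *Suppose that $(2m-1)\rho<b$ and that $\mathrm{ERC}_m$ fails. Then there are $k\le m$ and $x\in\mathbb C^k$ with $\|x\|_1=1$ such that, with $s=1-\sum_jx_j$,*
$$|bx_j-cs|\le\rho\,(2-|x_j|)\qquad(j=1,\dots,k). \tag{9}$$
*If the inner products are real, then $x$ can be taken real.*

*Proof:* For a set of $k\le m$ atoms and a further atom $\psi$, write the data in (7) as
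$$G=bI+c\mathbf 1\mathbf 1^T+R,\qquad g=c\mathbf 1+r.$$
The matrix $R$ is Hermitian with zero diagonal, and the entries of $R$ and $r$ have modulus at most $\rho$. Since $\|R\|\le(m-1)\rho<b$, the matrix $G_t=bI+c\mathbf 1\mathbf 1^T+tR$ is positive definite for $0\le t\le1$. In particular, the $k$ atoms are linearly independent. We may therefore choose them, and $\psi$, so that $\|G^{-1}g\|_1\ge1$.

The vector $x(t)=G_t^{-1}(c\mathbf 1+tr)$ is continuous in $t$, and
$$\|x(0)\|_1=\frac{kc}{b+kc}<1\le\|x(1)\|_1 .$$
Fix $t$ with $\|x(t)\|_1=1$, and put $x=x(t)$. The $j$-th equation reads
$$bx_j-cs=t\Big(r_j-\sum_{l\ne j}R_{jl}x_l\Big).$$
The right-hand side has modulus at most $\rho+\rho(1-|x_j|)$. ∎

**Theorem 3.2 (Real Inner Products):** *Suppose that the inner products are real. Then $\mathrm{ERC}_m$ holds provided that*
$$F(p,q):=2\rho\eta\,(p+q)-2c\eta\,p+8\rho c\,pq<\eta^2 \tag{10}$$
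*for all integers $p,q\ge0$ with $p+q=m$.*

*Proof:* The case $p=0$ of (10) says that $(2m-1)\rho<b$. Suppose that $\mathrm{ERC}_m$ fails, and take the real vector $x$ from Lemma 3.1.

Let $p$ be the number of negative entries of $x$, let $a$ be the sum of their moduli, and put $q=m-p$. Then $\sum_jx_j=1-2a$, so $s=2a$. From (9),
$$\eta|x_j|\le2\rho-2ca\quad\text{if }x_j<0,\qquad\quad \eta x_j\le2\rho+2ca\quad\text{if }x_j>0 .$$
There are at most $q$ positive entries. Summing over each group gives
$$\eta a\le p\,(2\rho-2ca),\qquad \eta(1-a)\le q\,(2\rho+2ca). \tag{11}$$
Equivalently,
$$\frac{\eta-2\rho q}{\eta+2cq}\le a\le\frac{2\rho p}{\eta+2cp}. \tag{12}$$
Clearing denominators between the outer terms yields $\eta^2\le F(p,q)$, which contradicts (10). ∎

**Corollary 3.3:** *Condition (3) implies (10). In the other direction, if $m\ge m_*+1$, then (10) fails for some integers $p,q\ge0$ with $p+q=m$.*

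*Proof:* Put $y=4\rho m/\eta-1$ and $y_+=\max\{y,0\}$. For real $p\ge0$,
$$F(p,m-p)=2\rho\eta m+2cp\,(\eta y-4\rho p)\le\eta^2\Big(\frac{1+y}{2}+\frac{c\,y_+^2}{8\rho}\Big). \tag{13}$$
The bracket increases strictly with $y$. It equals one at $y_*=2/(1+\sqrt{1+c/\rho})$, which corresponds to $m=m_*$. This proves the first claim.

At the real value $m=m_*$, equality holds in (13) for $p_*=\eta y_*/(8\rho)$, which lies in $(0,m_*)$. Put $q_*=m_*-p_*$, so that $F(p_*,q_*)=\eta^2$. Since this point is an interior maximum along the line $p+q=m_*$, we have
$$\partial_pF=\partial_qF=2\rho\eta+8\rho cp_*>0$$
there. Both partial derivatives are nondecreasing in $p$ and $q$. Hence $F(p,q)\ge\eta^2$ whenever $p\ge p_*$ and $q\ge q_*$.

An integer $m\ge m_*+1$ is at least $\lceil p_*\rceil+\lceil q_*\rceil$, so it is the sum of two such integers. ∎

For complex coefficients there is no splitting by sign. A sum of squares takes its place.

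**Theorem 3.4 (Complex Inner Products):** *Condition (4) implies $\mathrm{ERC}_m$.*

*Proof:* Condition (4) ensures that $(2m-1)\rho<b$. Suppose that $\mathrm{ERC}_m$ fails, and take $x$ from Lemma 3.1. Square (9) and sum over $j$, using $\sum_jx_j=1-s$ and $\|x\|_1=1$:
$$b^2\|x\|_2^2-2bc\operatorname{Re}\big(\bar s(1-s)\big)+kc^2|s|^2\le\rho^2\big(4k-4+\|x\|_2^2\big).$$
We have $\|x\|_2^2\ge1/k$, $b>\rho$, and $\operatorname{Re}(\bar s(1-s))\le|s|-|s|^2$. Therefore
$$\frac{b^2-\rho^2}{k}\le4\rho^2(k-1)+2bc|s|-(2bc+kc^2)|s|^2\le4\rho^2(k-1)+\frac{b^2c}{2b+kc}.$$
This rearranges to
$$b^2\le(2k-1)^2\rho^2\Big(1+\frac{kc}{2b}\Big).$$
Since $k\le m$, we have contradicted (4). ∎

### B. Dictionaries with Imaginary Inner Products

For $v\in\mathbb R^m$, let $v^\downarrow$ list the moduli of its entries in nonincreasing order, and let $S_r(v)$ be the sum of the first $r$ of them. Write $v\preceq w$ if $S_r(v)\le S_r(w)$ for every $r$. Let $\mathcal U_r$ be the set of vectors with $r$ entries equal to $\pm1$ and the rest zero. We use three elementary facts.

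1. $S_r(v)=\max_{u\in\mathcal U_r}|u\cdot v|$.
2. $|u\cdot v|\le u^\downarrow\cdot v^\downarrow$. Equality holds if all products $u_jv_j$ are nonnegative and $|v_j|<|v_l|$ implies $|u_j|\le|u_l|$.
3. If $v\preceq w$, then $u^\downarrow\cdot v^\downarrow\le u^\downarrow\cdot w^\downarrow$ for every $u$, by summation by parts. Taking $u=v$ and then $u=w$ gives $\|v\|_2\le\|w\|_2$.

Let $T$ be the $m\times m$ matrix with entries $T_{jl}=\operatorname{sgn}(j-l)$. It satisfies
$$(Tw)_{j+1}-(Tw)_j=w_j+w_{j+1},\qquad (Tw)_1+(Tw)_m=w_1-w_m. \tag{14}$$
The next lemma shows that $T$ is extremal for every power.

**Lemma 3.5:** *Let $C$ be a real skew-symmetric $m\times m$ matrix with entries in $[-1,1]$, and let $f\in[-1,1]^m$. Then $C^nf\preceq T^n\mathbf 1$ for every $n\ge0$.*

*Proof:* For $1\le r\le m$, let $D_r\in\mathbb R^m$ consist of $m-r$ entries equal to $r$, followed by the $r$ entries
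$$r-1,\ r-3,\ \dots,\ 1-r. \tag{15}$$

*Step 1: $Cu\preceq D_r$ for each $u\in\mathcal U_r$.* After conjugating $C$ by a diagonal matrix of signs, we may assume that $u$ is the indicator of a set $E$ of size $r$. The $m-r$ entries of $Cu$ outside $E$ have modulus at most $r$. If $P\subset E$ has $p$ elements, skew-symmetry gives
$$\Big|\sum_{j\in P}(Cu)_j\Big|=\Big|\sum_{j\in P}\sum_{l\in E\setminus P}C_{jl}\Big|\le p(r-p).$$
The number $p(r-p)$ is the sum of the first $p$ terms of (15). It is also the negative of the sum of the last $p$ terms.

Given a subset of $E$, apply this bound separately to the indices where $Cu$ is nonnegative and to those where it is negative. Match the first group with the beginning of (15) and the second group with its end. The two ranges do not overlap. Thus the sum of the moduli of any collection of entries of $Cu$ is at most the corresponding sum for equally many entries of $D_r$.

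This proves Step 1. Since $u\cdot Cv=-Cu\cdot v$, the three facts yield
$$S_r(Cv)\le D_r^\downarrow\cdot v^\downarrow\qquad\text{for all }v. \tag{16}$$

*Step 2: the shape of $T^n\mathbf 1$.* Call $w$ a *hump* if it is nonnegative, symmetric under $j\mapsto m+1-j$, and nondecreasing toward the middle. Call $w$ a *ramp* if it is antisymmetric and nondecreasing.

The matrix $T$ exchanges symmetric and antisymmetric vectors. By (14), it maps humps to ramps. If $w$ is a ramp, then $-Tw$ starts at $-w_1\ge0$, and by (14) it is nondecreasing up to the middle. So $-Tw$ is a hump. Since $\mathbf 1$ is a hump, each $T^n\mathbf 1$ is, up to sign, a hump or a ramp.

*Step 3: if $w$ is a hump or a ramp, then*
$$S_r(Tw)\ge D_r^\downarrow\cdot w^\downarrow. \tag{17}$$
It suffices to find $u\in\mathcal U_r$ such that $(Tu)^\downarrow=D_r^\downarrow$ and the pair $Tu,w$ gives equality in Fact 2.

Let $w$ be a ramp. Then $w_j$ is an odd, nondecreasing function of $n_j=2j-m-1$. Choose $\varepsilon\in\{0,1\}$ with the parity of $m-r$. Let $u$ be the indicator of the $r$ consecutive indices centered at $(m+1+\varepsilon)/2$. Then $(Tu)_j$ equals $n_j-\varepsilon$ truncated to $[-r,r]$, so $(Tu)^\downarrow=D_r^\downarrow$. The products $(Tu)_jw_j$ are nonnegative because $n_j(n_j-\varepsilon)\ge0$. If $|w_j|<|w_l|$, then $|n_j|+2\le|n_l|$, and hence $|(Tu)_j|\le|(Tu)_l|$.

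Let $w$ be a hump. Then $w_j$ is a nonnegative, nondecreasing function of $h_j=\min\{j,m+1-j\}$. Choose $\varepsilon\in\{0,1\}$ with the parity of $r$. Let $u$ equal $1$ on the first $\lfloor r/2\rfloor$ indices, $-1$ on the last $\lceil r/2\rceil$ indices, and zero elsewhere. Direct summation gives
$$(Tu)_j=\min\{\,r,\ \ 2j-1+\varepsilon,\ \ 2(m+1-j)-1-\varepsilon\,\}.$$
These numbers are nonnegative, and they are the moduli of the entries of $D_r$. Moreover,
$$\min\{r,2h_j-2\}\le(Tu)_j\le\min\{r,2h_j\}.$$
So $w_j<w_l$ implies $(Tu)_j\le(Tu)_l$. This proves (17).

*Step 4: induction.* Clearly $f\preceq\mathbf 1$. If $v=C^nf\preceq w=T^n\mathbf 1$, then (16), Fact 3 and (17) give
$$S_r(Cv)\le D_r^\downarrow\cdot v^\downarrow\le D_r^\downarrow\cdot w^\downarrow\le S_r(Tw)$$
for every $r$. ∎

**Theorem 3.6:** *Suppose that the inner products between distinct atoms are purely imaginary, with modulus at most $\mu=\tan\theta$, where $0<\theta\le\pi/4$. If $1\le k<N$ and $k\theta<\pi/2$, then any $k$ atoms are linearly independent, and every other atom $\psi$ satisfies*
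$$\|\Phi^+\psi\|_1\le\frac{k\sin\theta}{\cos k\theta}. \tag{18}$$
*Consequently, (5) implies $\mathrm{ERC}_m$, and so does $m\mu\le\xi$.*

*Proof:* Let $T$ have order $k$. We first solve the model system $(I+\mathrm i\mu T)z=\mathbf 1$. Subtract consecutive equations, and add the first equation to the last. By (14), the system is equivalent to
$$z_{j+1}=e^{-2\mathrm i\theta}z_j\quad(1\le j<k),\qquad e^{\mathrm i\theta}z_1+e^{-\mathrm i\theta}z_k=2\cos\theta .$$
Its unique solution is
$$z_j=\frac{\cos\theta}{\cos k\theta}\,e^{-\mathrm i\theta(2j-k-1)}. \tag{19}$$
The same calculation shows that $I+\mathrm itT$ is invertible for every real $t$ with $|t|\le\mu$. As $\mathrm iT$ is Hermitian, it follows that $\mu\|T\|<1$.

Now write the data in (7) as $G=I+\mathrm i\mu C$ and $g=\mathrm i\mu f$, with $C$ and $f$ as in Lemma 3.5. The lemma gives $\|C^nf'\|_2\le\|T\|^n\sqrt k$ for every $f'\in[-1,1]^k$ and every $n$. So the spectral radius of $C$, which equals its norm, is at most $\|T\|$. Hence $\mu\|C\|<1$. In particular, $G$ is positive definite and $G^{-2}$ has a convergent power series.

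Odd powers of $C$ are skew-symmetric, so they contribute nothing to a quadratic form in the real vector $f$. Therefore
$$\|G^{-1}f\|_2^2=\sum_{n\ge0}(n+1)(-\mathrm i\mu)^nf^TC^nf=\sum_{n\ge0}(2n+1)\,\mu^{2n}\|C^nf\|_2^2 .$$
By Lemma 3.5 and Fact 3, no term decreases when $(C,f)$ is replaced by $(T,\mathbf 1)$. The resulting series equals $\|z\|_2^2$. Thus
$$\|\Phi^+\psi\|_1\le\sqrt k\,\mu\,\|G^{-1}f\|_2\le\sqrt k\,\mu\,\|z\|_2=\frac{k\sin\theta}{\cos k\theta}.$$

If (5) holds, then $m\theta\le\frac\pi2m\sin\theta<\frac\pi2$, and the bound (18) is less than one for all $k\le m$. Finally, if $m\mu\le\xi$, then $m\sin\theta<m\theta<\xi=\cos\xi<\cos m\theta$, which is (5). ∎

### C. Cumulative Coherence Estimates

The proof of (2) in [1] bounds $G^{-1}$ and $g$ separately. But an atom that correlates strongly with $\psi$ has less cumulative coherence left for the other atoms. The next argument exploits this tradeoff.

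**Theorem 3.7:** *Suppose that $\delta=\mu_1(m)\le m/(2m-1)$. Then every set of at most $m$ atoms is linearly independent, and every other atom $\psi$ satisfies*
$$\|\Phi^+\psi\|_1\le\frac{m\delta}{m-(m-1)\delta}. \tag{20}$$
*In particular, (6) implies $\mathrm{ERC}_m$.*

*Proof:* Since $\delta<1$, the matrix $G$ is strictly diagonally dominant, hence invertible. Let $x$ solve (7). Put $w_j=|x_j|$, $W=\sum_jw_j$ and $\gamma_j=|g_j|$. Put $a_{jl}=|G_{jl}|$ for $j\ne l$, and $a_{jj}=0$. The normal equations and the definition of $\mu_1$ give
$$w_j\le\gamma_j+\sum_la_{jl}w_l,\qquad \gamma_j+\sum_la_{jl}\le\delta,\qquad\sum_j\gamma_j\le\delta. \tag{21}$$

Define $\tau=\delta/(m-(m-1)\delta)$. Then $\tau\le1/m\le1/2$, and
$$(1-\delta)\,m\tau=\delta(1-\tau). \tag{22}$$
We test (21) against the nonnegative weights $y_j=1-2\tau+w_j$. Because $a_{jl}$ is symmetric,
$$\sum_{j,l}a_{jl}y_jw_l=\sum_{j,l}a_{jl}y_jw_j-\frac12\sum_{j,l}a_{jl}(w_j-w_l)^2\le\sum_j(\delta-\gamma_j)\,y_jw_j .$$
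Multiply the first inequality in (21) by $y_j$ and sum over $j$. Using the last estimate and the identity $(1-w_j)y_j=(1-\tau)^2-(w_j-\tau)^2$, we obtain
$$(1-\delta)\sum_jw_jy_j\le\sum_j\gamma_j(1-w_j)y_j\le\delta(1-\tau)^2 .$$
By the Cauchy–Schwarz inequality, $\sum_jw_j^2\ge W^2/m$. Hence
$$(1-\delta)\Big((1-2\tau)W+\frac{W^2}{m}\Big)\le\delta(1-\tau)^2 .$$
The left-hand side increases strictly with $W\ge0$. By (22), the two sides agree at $W=m\tau$. Therefore $W\le m\tau$, which is (20). ∎

## IV. Limits of Recovery

It remains to prove the converse statements. Every positive definite Hermitian matrix with unit diagonal is the Gram matrix of a dictionary, so we only need to exhibit suitable matrices. The index $0$ will stand for $\psi$, and the indices $1,\dots,m$ for the columns of $\Phi$.

### A. Centered Coherence

**Theorem 4.1:** *Let $0\le c<1$ and $\rho>0$. Suppose that (10) fails for some integers $p,q\ge0$ with $p+q=m$. Then some real dictionary, whose inner products between distinct atoms lie within $\rho$ of $c$, violates $\mathrm{ERC}_m$.*

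*Proof:* All the inequalities (10) hold at $\rho=0$. By decreasing $\rho$, and $\eta$ with it, we may assume that $F\le\eta^2$ for every admissible pair, with equality for some pair $(p,q)$. The pair $(0,m)$ then gives $2\rho m\le\eta$, that is, $(2m-1)\rho\le b$.

Split $\{1,\dots,m\}$ into sets $P$ and $Q$ of sizes $p$ and $q$. Assign the inner product $c-\rho$ to distinct indices within $P\cup\{0\}$ or within $Q$. Assign $c+\rho$ to the remaining pairs. The resulting matrix has the form $bI+c\mathbf 1\mathbf 1^T+R$ with $\|R\|\le m\rho<b$, so it is positive definite.

Let $a=2\rho p/(\eta+2cp)$, which lies in $[0,1]$. Since $F(p,q)=\eta^2$, equality holds throughout (12), and thus in both parts of (11). In particular, $a=0$ if $p=0$, and $a=1$ if $q=0$.

Define $x_j=-a/p$ on $P$ and $x_j=(1-a)/q$ on $Q$. Then $\|x\|_1=1$ and $1-\sum_jx_j=2a$. For this vector, the normal equations read
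$$bx_j-2ca=-\rho(2-|x_j|)\quad(j\in P),\qquad bx_j-2ca=\rho(2-|x_j|)\quad(j\in Q).$$
These are exactly the equalities in (11). Hence $\Phi^+\psi=x$, and (ERC) fails. ∎

**Theorem 4.2:** *Let $m$ be even and $0\le c<1$. There are a number $\rho>0$ and a complex dictionary, whose inner products between distinct atoms lie within $\rho$ of $c$, such that $\mathrm{ERC}_m$ fails and*
$$(2m-1)\,\rho\,\sqrt{1+\frac{mc}{2b}}<\frac{3}{\sqrt2}\,b .$$

*Proof:* Set
$$\rho=\frac bm\cdot\frac{\sqrt{b(b+2mc)}}{b+mc}\le\frac bm .$$
Choose $f\in\{\pm1\}^m$ with zero sum. Take $G=bI+c\mathbf 1\mathbf 1^T$ and $g=c\mathbf 1+\mathrm i\rho f$. The full Gram matrix of order $m+1$ differs from $bI+c\mathbf 1\mathbf 1^T$ by a matrix of norm $\rho\sqrt m<b$, so it is positive definite. The solution of (7) is
$$x=\frac{c}{b+mc}\,\mathbf 1+\frac{\mathrm i\rho}{b}\,f,$$
and
$$\|x\|_1^2=\frac{m^2c^2+b(b+2mc)}{(b+mc)^2}=1 .$$
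Finally, the inequality between the arithmetic and geometric means gives
$$(2m-1)\,\rho\,\sqrt{1+\frac{mc}{2b}}<\sqrt2\,b\,\frac{\sqrt{(b+2mc)(2b+mc)}}{b+mc}\le\frac{3}{\sqrt2}\,b .$$
This completes the proof. ∎

Fix $c\in(0,1)$ and let $\rho\to0$. By Theorems 3.4 and 4.2, the largest $m$ for which $\mathrm{ERC}_m$ holds throughout the complex class has order $\rho^{-2/3}$. For the real class, the order is $\rho^{-1}$. The difference between (3) and (4) is therefore unavoidable.

### B. Imaginary Inner Products

**Theorem 4.3:** *Let $0<\theta\le\pi/4$, and suppose that $m\sin\theta\ge\cos m\theta$. Then some dictionary, whose inner products between distinct atoms are purely imaginary with modulus at most $\tan\theta$, violates $\mathrm{ERC}_m$.*

*Proof:* Decrease $\theta$ to the smallest positive root of $m\sin\theta=\cos m\theta$. Then $m\theta<\pi/2$, and $\mu=\tan\theta<1$.

Take $G=I+\mathrm i\mu T$ and $g=\mathrm i\mu\mathbf 1$. The proof of Theorem 3.6 shows that $G$ is positive definite. By (19), the vector $x=G^{-1}g$ has
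$$\|x\|_1=\frac{m\sin\theta}{\cos m\theta}=1 .$$
Since $g^*G^{-1}g\le\mu\|x\|_1<1$, the Schur complement of $G$ in the full Gram matrix is positive. So that matrix is positive definite, and it defines the required dictionary. ∎

If $\mu\to0$ and $m\mu\to\xi'>\xi$, then $m\sin\theta-\cos m\theta\to\xi'-\cos\xi'>0$. Thus the constant $\xi$ in Theorem B cannot be increased.

### C. Cumulative Coherence

**Theorem 4.4:** *Suppose that a dictionary of $N$ atoms has $\mu_1(m)\ge m/(2m-1)$. Then some dictionary of $N$ atoms, whose cumulative coherence function is nowhere larger than $\mu_1$, violates $\mathrm{ERC}_m$.*

*Proof:* We use part of the regular simplex, which is also the extremal example for (1) [5]. Give $m+1$ atoms the mutual inner product $-1/(2m-1)$. Their Gram matrix has least eigenvalue $(m-1)/(2m-1)>0$. Add $N-m-1$ orthonormal atoms orthogonal to them.

The cumulative coherence of this dictionary at $k$ is $\min\{k,m\}/(2m-1)$. By (8) and the monotonicity of $\mu_1$, this is at most $\mu_1(k)$. For the first $m+1$ atoms, the solution of (7) is $x=-\mathbf 1/m$, so $\|x\|_1=1$. ∎
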